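# Locating the maximum of a multifractal function

Claude

*Autonomous unpublished manuscript*

We ask how precisely the highest point of a lacunary wavelet series can be located from noisy coefficients. When the almost everywhere Hölder exponent is below 2, the optimal rate is random, and its exponent is a periodic function of log log *n*. We determine this rate and the asymptotic posterior law, and show that a plug-in estimator is asymptotically best for every confidence radius. On a large range of parameters, hard thresholding does equally well without knowing the hyperparameters.

*Keywords:* Bayesian statistics; lacunary wavelet series; peak estimation; random rates of convergence

## 1. Introduction

Lacunary wavelet series are among the simplest multifractal functions. At level $j$, only $[2^{\eta j}]$ randomly placed coefficients are non-zero, and they all equal $2^{-\alpha j}$. For smooth wavelets, Jaffard (2000) showed that the Hölder exponents of such a series fill $[\alpha,\alpha/\eta]$, the value $\alpha/\eta$ being taken almost everywhere. This analysis has been extended by Aubry and Jaffard (2002), Esser and Vedel (2022) and Esser *et al.* (2025), among others.

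Gamboa and Loubes (2005) used these series as a prior and reconstructed the signal from noisy coefficients by the posterior mode. Later statistical work treats the hyperparameters (Gamboa and Loubes 2007; Loubes and Paindaveine 2011) and the reconstruction of multifractal signals in $L^p$ (Gloter and Hoffmann 2010).

In their simulations, Gamboa and Loubes (2005) noticed that some peaks were misplaced. This suggests a question that does not seem to have been considered: where is the highest peak, and how well can it be found? Known rates for locating a maximum rest on smoothness or on a fixed power law at the peak (Müller 1989; Shoung and Zhang 2001; Yoo and Ghosal 2019). For densities, Arias-Castro *et al.* (2022) allow the power to be arbitrary and unknown. We will see that, when $\alpha<2\eta$, a lacunary series almost surely obeys no power law at its maximum.

The answer in that case is governed by
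$$\lambda=\frac{2-\alpha}{2\eta-\alpha}>1 .$$
There are random sample sizes $n_k$, with $n_{k+1}=n_k^\lambda$, such that the optimal error is of order $n_{k+1}^{-\zeta}$ in probability for $n_k<n\leqslant n_{k+1}$. In the usual white noise model, $\zeta=\eta/(2\alpha+1)$. Thus the error stalls while the sample size is raised to the power $\lambda$, and then drops abruptly. For $\alpha=0.3$ and $\eta=0.4$, the values in the first figure of Gamboa and Loubes (2005), the exponent of the rate oscillates forever between $0.25$ and $0.85$.

Section 2 describes the model and the shape of the function at its maximum. Section 3 gives the posterior law and the optimal rate, and Section 4 an adaptive estimator. Section 5 lists what remains open. The technical lemmas and all proofs are in the Appendix.

## 2. The maximum of a multifractal wavelet series

### 2.1. Bernoulli constrained model

Let $\psi$ be a real orthonormal wavelet of class $C^2$ such that $\psi,\psi',\psi''$ decay faster than any power. We assume that its maximum is attained at a single point $t_0$ and is non-degenerate:
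$$\mu=\psi(t_0)>0,\qquad \kappa=-\psi''(t_0)>0 .$$
Smooth Meyer wavelets qualify, since they are translates of $\int b(\xi)\cos(t\xi)\,d\xi$ with $b\geqslant0$ (Daubechies 1992, Section 4.2).

We work on the circle $\mathbb R/\mathbb Z$. Let $\psi_{jk}$ be the periodization of $\psi(2^j\cdot-k)$, and call $2^{-j}(k+t_0)$ its *site*. The $2^j$ sites of level $j$ form a grid $G_j$, and we also write $\psi_{j,y}$ for the wavelet with site $y$. Fix $\alpha,\eta\in(0,1)$. Independently for each $j\geqslant0$, let $S_j$ be a uniform subset of $G_j$ of size $p_j=[2^{\eta j}]$. The signal is
$$f=\sum_{j,k}w_{jk}\psi_{jk}=\sum_{j\geqslant0}\sum_{y\in S_j}2^{-\alpha j}\psi_{j,y}. \tag{2.1}$$
The terms of the last sum are called *pulses*. The position of a pulse is its site.

### 2.2. Shape of the function at its maximum

**Theorem 2.1.** *The following hold almost surely.*

(i) *If $\alpha\leqslant2\eta$, then $f$ has a unique maximizer $x^*$, and its Hölder exponent at $x^*$ is $\alpha$.*

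(ii) *If $\alpha>2\eta$, there is a random $C$ such that $f(x^*)-f(x)\leqslant C|x-x^*|^2$ for all $x$ and every maximizer $x^*$.*

Suppose now that $\alpha<2\eta$. Call $j$ a *record level* if $\operatorname{dist}(x^*,S_j)\leqslant2^{-j}$. List these levels as $r_0<r_1<\cdots$, and put
$$\Phi(t)=\max_k\,2^{-\alpha r_k}\min(1,2^{r_k}t)^2 .$$

**Theorem 2.2.** *Assume that $\alpha<2\eta$. There is a random variable $W>0$, whose law has no atoms, such that almost surely $r_k=W\lambda^k+O(k)$. Moreover, almost surely, for some $C$ and all small $t=|x-x^*|>0$,*
$$|\log t|^{-C}\,\Phi(t)\leqslant f(x^*)-f(x)\leqslant|\log t|^{C}\,\Phi(t). \tag{2.2}$$
*The limit points of $\log(f(x^*)-f(x))/\log|x-x^*|$ as $x\to x^*$ fill $[\alpha,\alpha/\eta]$.*

**Remark 2.1.** The ratio $\lambda$ has a simple meaning. The top of a pulse of level $l$ is a parabola of curvature about $2^{(2-\alpha)l}$. A pulse of level $i$ overtakes it if it falls within about $2^{-l-\alpha(i-l)/2}$ of the summit. This becomes likely when that distance reaches the spacing $2^{-\eta i}$, that is, when $i\approx\lambda l$. The main difficulty is to prove that this regime is always entered, although equal amplitudes may create many tied peaks.

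## 3. Bayesian estimation

We observe $d=(d_{jk})$, where
$$d_{jk}=w_{jk}+\sigma n^{-1/2}2^{\nu j}\xi_{jk},\qquad j\geqslant0,\quad 0\leqslant k<2^j .$$
The $\xi_{jk}$ are independent standard Gaussian variables, independent of $f$, and $\sigma>0$ and $\nu\geqslant0$ are known. The choice $\nu=0$ is the observation scheme of Gamboa and Loubes (2005). As our wavelets are not normalized in $L^2$, the usual white noise model is $\nu=1/2$. Probabilities refer to the joint law of signal and noise. Set
$$J_n=\frac{\log_2n}{2(\alpha+\nu)},\qquad j_1=[J_n-\sqrt{J_n}].$$

We use the posterior mode of Gamboa and Loubes with this cut-off. For $j\leqslant j_1$, let $\hat S_j$ consist of the sites of the $p_j$ largest $d_{jk}$, and let
$$\hat f_n=\sum_{j\leqslant j_1}\sum_{y\in\hat S_j}2^{-\alpha j}\psi_{j,y}.$$
Let $\hat x_n$ be the first maximizer of $\hat f_n$ in $[0,1)$.

### 3.1. Asymptotic posterior law

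Put $\beta=\eta-\alpha/2$ and assume that $\beta>0$. For $\theta\in\mathbb R$, take independent Poisson processes on $\mathbb R$, indexed by $i\in\mathbb Z$, with intensities $2^{\eta(i-\theta)}$. Give a point $z$ of the $i$th process the score $2^{-\alpha(i-\theta)}-z^2$. The mean number of scores above $v$ is
$$\Lambda_\theta(v)=2\sum_{i\in\mathbb Z}2^{\eta(i-\theta)}\big(2^{-\alpha(i-\theta)}-v\big)_+^{1/2}.$$
This is finite and continuous for $v>0$, and infinite for $v\leqslant 0$. So there is a unique best point $Z_\theta$, with score $Y_\theta>0$. The law of $(Z_\theta,Y_\theta)$ is continuous and 1-periodic in $\theta$.

By the Mecke formula (Last and Penrose 2017, Theorem 4.1), $Z_\theta$ has density
$$\pi_\theta(z)=\sum_{i\in\mathbb Z}2^{\eta(i-\theta)}\exp\big\{-\Lambda_\theta\big(2^{-\alpha(i-\theta)}-z^2\big)\big\}. \tag{3.1}$$
This density is even and non-increasing in $|z|$. It is bounded uniformly in $\theta$, because $\Lambda_\theta(2^{-\alpha(i-\theta)})\geqslant c2^{\beta(i-\theta)}$.

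The law of $Z_\theta$ plays the role that the distribution of Chernoff (1964) plays in mode estimation. Maximizing Poisson points against a parabola is classical in Burgers turbulence (Molchanov *et al.* 1995).

The scale of the posterior has to be read from the data. Define
$$s(l)=\lambda l+\frac1{2\beta}\log_2\frac{\kappa}{2\mu},\qquad s_n=s\big(\max\{j\leqslant j_1:\operatorname{dist}(\hat x_n,\hat S_j)\leqslant2^{-j}\}\big).$$

**Theorem 3.1.** *Assume that $\alpha<2\eta$. The Prokhorov distance between the posterior law of*
$$X_n=\Big(2^{\eta s_n}(x^*-\hat x_n),\ \mu^{-1}2^{\alpha s_n}(\max f-\max\hat f_n)\Big)$$
*and the law of $(Z_\theta,Y_\theta)$ at $\theta=s_n$ tends to zero in probability. Consequently, uniformly over all estimators $T_n$ and all data-dependent radii $\varrho_n$,*
$$P(|T_n-x^*|\leqslant\varrho_n)\leqslant P(|\hat x_n-x^*|\leqslant\varrho_n)+o(1). \tag{3.2}$$

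In particular, the quantiles of (3.1) give intervals for $x^*$ with asymptotically exact coverage.

### 3.2. Rate of convergence

Let $\zeta=\eta/(2\alpha+2\nu)$ and $\Theta=\log_\lambda(2(\alpha+\nu)W)$. With $\{\cdot\}$ denoting the fractional part, put
$$\varepsilon_n=n^{-\zeta\lambda^{\{\Theta-\log_\lambda\log_2n\}}}. \tag{3.3}$$
Equivalently, $\varepsilon_n=2^{-\eta W\lambda^{k+1}}$ when $W\lambda^k<J_n\leqslant W\lambda^{k+1}$.

**Theorem 3.2.** *Assume that $\alpha<2\eta$. Then $|\hat x_n-x^*|/\varepsilon_n$ is bounded in probability, and so is $\varepsilon_n/|T_n-x^*|$ for every sequence of estimators $T_n$. Furthermore, almost surely,*
$$\liminf_{n\to\infty}\frac{-\log|\hat x_n-x^*|}{\log n}=\zeta,\qquad \limsup_{n\to\infty}\frac{-\log|\hat x_n-x^*|}{\log n}=\lambda\zeta. \tag{3.4}$$

**Remark 3.1.** The upper and lower bounds match without a logarithmic factor. Since $\Theta$ has no atoms, the optimal exponent does not converge in probability to a constant along any deterministic subsequence.

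The behaviour is quite different on the other side of the line $\alpha=2\eta$.

**Proposition 3.3.** *If $\alpha>2\eta$, then almost surely $\max f-f(\hat x_n)$ and $\max f-\max\hat f_n$ are $O(n^{-N})$ for every $N$.*

## 4. Estimation without the hyperparameters

The estimator $\hat x_n$ requires $\alpha$ and $\eta$. Consider instead hard thresholding in the manner of Donoho and Johnstone (1994):
$$\tilde f_n=\sum_{j,k}d_{jk}1_{d_{jk}>2t_{nj}}\psi_{jk},\qquad t_{nj}=2\sigma n^{-1/2}2^{\nu j}\sqrt{j+\log n}.$$
The sum has finitely many terms almost surely. Let $\tilde x_n$ be a maximizer of $\tilde f_n$.

**Theorem 4.1.** *If $\alpha\leqslant\eta$, then $(\tilde x_n-\hat x_n)/\varepsilon_n\to0$ in probability. Hence $\tilde x_n$ has the optimal rate and satisfies (3.2) in place of $\hat x_n$.*

Adaptation therefore costs nothing, even in the limit law. The condition covers all the examples simulated by Gamboa and Loubes (2005).

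## 5. Concluding remarks

The accuracy with which the maximum can be located is set by the first record level that is still hidden by the noise. These levels grow geometrically and never forget their random start, which explains (3.3).

We have not determined the rate for the location when $\alpha\geqslant2\eta$, nor whether adaptation is free for $\eta<\alpha<2\eta$. Our results hold in probability or almost surely. The expected loss may be dominated by rare near-ties between distant peaks, and is not studied here.

## Appendix

### A.1. Technical lemmas

Let $g_j$ be the sum of the pulses of level $j$. Put $f_j=g_0+\dots+g_j$ and $M_j=\max f_j$, and let $x_j$ be the first maximizer of $f_j$. Let $\mathcal F_j=\sigma(S_0,\dots,S_j)$ and $\varphi=\psi(t_0+\cdot)$. The letters $c,C$ denote positive constants, which may be random in almost sure statements.

There is a constant $D\geqslant\mu$ such that
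$$\sum_{y\in G_j}|\psi_{j,y}^{(m)}|\leqslant D2^{mj},\qquad m=0,1,2. \tag{A.1}$$
A quantity attached to level $j$ is *negligible* if it is $O(2^{-Nj})$ for every $N$. The decay of $\psi$ gives two facts that we use throughout, each with derivatives up to order two:

- For any $\gamma<1$, the sites at distance at least $c2^{-\gamma j}$ from $x$ contribute negligibly to (A.1) at $x$.
- The difference $\psi_{j,y}(y+t)-\varphi(2^jt)$ is negligible for $|t|\leqslant1/2$.

We write $\lesssim$ for an inequality up to a constant times a power of the current level, and $\approx$ when this holds in both directions.

Put $L=4D/(2^\alpha-1)$ and
$$A_j=\{x:f_j(x)\geqslant M_j-L2^{-\alpha j}\}.$$
By (A.1), $A_{j+1}\subset A_j$ and $\|f-f_j\|_\infty\leqslant L2^{-\alpha j}/4$. Therefore
$$\max f-f(x)\leqslant L2^{-\alpha j}/2\ \Longrightarrow\ x\in A_j\ \Longrightarrow\ \max f-f(x)\leqslant2L2^{-\alpha j}. \tag{A.2}$$

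For $i<j$, the point $x_i$ is independent of $S_j$, so $P(\operatorname{dist}(x_i,S_j)\leqslant j^{-3}2^{-\eta j})\leqslant Cj^{-3}$. The Borel–Cantelli lemma gives our first statement.

**Lemma A.1.** *Almost surely, $\operatorname{dist}(x_i,S_j)>j^{-3}2^{-\eta j}$ for all large $j$ and all $i<j$. In particular, $\sum_{j>i}|g_j(x_i)|$ is negligible.*

Fix $b\in(\sqrt\eta,1)$ and $\gamma\in(\alpha+(1-\alpha)b,1)$, so that $\gamma b>\eta$. A pulse of level $j\geqslant1$ is *active* if it lies in
$$V_j=\{x:\operatorname{dist}(x,A_{j-1})\leqslant2^{-\gamma j}\}.$$

Fix $R\geqslant2$ such that $|\varphi|\leqslant\mu/9$ outside $(-R,R)$. We say that $f_j$ has a *peak of order $l$* at $y\in S_l$ if the following hold:

- $l\leqslant j\leqslant l+\sqrt l$;
- $A_j$ is contained in the ball $I=B(y,R2^{-l})$;
- the function $e(t)=2^{\alpha l}f_j(y+2^{-l}t)-\varphi(t)$ satisfies $|e'|,|e''|\leqslant1/l$ on $[-R,R]$.

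For large $l$, the assumption on $\psi$ then gives
$$|x_j-y|\leqslant C2^{-l}\sup|e'|,\qquad M_j-f_j(x)\asymp2^{(2-\alpha)l}(x-x_j)^2\quad(x\in I). \tag{A.3}$$
It also gives $f_j''(x)\sim-\kappa2^{(2-\alpha)l}$ when $x-y=o(2^{-l})$.

**Lemma A.2.** (a) *If $\alpha\leqslant2\eta$, then almost surely $f_j$ has a peak for infinitely many $j$.*

(b) *If $\alpha>2\eta$, then almost surely only finitely many pulses are active, and $B(x^*,c2^{-\alpha j/2})\subset A_j$ for all $j$ and every maximizer $x^*$.*

The next two lemmas describe the passage from one peak to the next when $\beta>0$. Condition on $\mathcal F_j$ and suppose that $f_j$ has a peak of large order $l$. For large constants $C_1$ and $Q$, put
$$s=s(l),\qquad K=2^{2\beta s}=\frac{\kappa}{2\mu}2^{(2-\alpha)l},\qquad\rho_i=C_1K^{-1/2}2^{-\alpha i/2},$$
$$a=[s-3\beta^{-1}\log_2l],\qquad j'=\lceil s+(Q+1)\alpha^{-1}\log_2l\rceil .$$
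The *competitors* are the pulses of levels in $(a,j']$ that lie in $H=B(x_j,2\rho_a)$. On $H$ we use the coordinate $z=2^{\eta s}(x-x_j)$ and write
$$\Gamma(z)=\mu^{-1}2^{\alpha s}(M_j-f_j(x)).$$
A competitor of level $i$ at $z$ has score $2^{-\alpha(i-s)}-\Gamma(z)$. The *winner* is the competitor with the highest score. Denote its site, coordinate, score and level by $y',z',Y',l'$, defined arbitrarily if there is no unique winner.

**Lemma A.3.** *There is an event in $\mathcal F_{j'}$, called success, of conditional probability $1-O(1/l)$, on which the following hold.*

(i) *For $j\leqslant i\leqslant a$, we have $A_i\subset B(x_j,\rho_i)$, and $x_i-x_j$ and $M_i-M_j$ are negligible.*

(ii) *The function $f_{j'}$ has a peak of order $l'$ at $y'$, and $|x_{j'}-y'|\lesssim2^{-(2-\eta)l'}$.*

(iii) *Every pulse of level $i\in(j,j']$ other than the winner is at distance $\gtrsim2^{-\eta i}$ from $A_{j'}$. If $i\leqslant a$, the same holds with $A_a$ in place of $A_{j'}$.*

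(iv) *Every maximizer of $f$ has coordinate $z'+o(1)$, and $\max f=M_j+\mu2^{-\alpha s}(Y'+o(1))$.*

*Moreover, $\mathrm E(|l'-s|1_{\rm success}\mid\mathcal F_j)\leqslant C$. All bounds are uniform in $f_j$.*

**Lemma A.4.** *Let $\mathcal G$ be generated by the pulses that are not competitors. Consider the law of $(z',Y',l'-s)$ given $\mathcal G$, and the law of the corresponding triple in the Poisson model with $\theta=s$. Their Prokhorov distance tends to zero in probability as $l\to\infty$, uniformly in $f_j$.*

### A.2. Proofs

**Proof of Theorem 2.1.** Let $\alpha\leqslant2\eta$. By Lemma A.2(a) and (A.2), for infinitely many $l$ all maximizers lie within $R2^{-l}$ of one site $y\in S_l$. So $x^*$ is unique. If $|f(x)-f(x^*)|\leqslant C|x-x^*|^h$, orthogonality gives
$$2^{-\alpha l}=2^l\int(f-f(x^*))\psi_{l,y}=O(2^{-hl}),$$
whence $h\leqslant\alpha$. Conversely, (A.1) implies that $f\in C^\alpha$. Part (ii) follows from Lemma A.2(b) and (A.2). □

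**Proof of Theorem 2.2.** *The chain of peaks.* Fix a large $N$. Let $\tau_0$ be the first $j\geqslant N$ at which $f_j$ has a peak, and let $l_0$ be its order. Apply Lemma A.3 repeatedly, passing from $(\tau_k,l_k)=(j,l)$ to $(\tau_{k+1},l_{k+1})=(j',l')$ after each success. After a failure, simply let $\tau_{k+1}=\tau_k+1$ for the remaining steps. The $\tau_k$ are stopping times.

The orders grow at least geometrically, so the event $\Omega_N$ that all steps succeed has probability at least $1-C/N$. Since $N$ is arbitrary, it suffices to argue on $\Omega_N$.

On $\Omega_N$, the increments $\delta_k=l_{k+1}-\lambda l_k$ are $O(\log l_k)$. Hence $w=\lim\lambda^{-k}l_k$ exists, and
$$w\lambda^k-l_k=\sum_{m\geqslant k}\lambda^{k-m-1}\delta_m=O(\log l_k),\qquad \mathrm E\big(|w\lambda^k-l_k|1_{\Omega_N}\mid\mathcal F_{\tau_k}\big)\leqslant C. \tag{A.4}$$
In particular, $w>0$. By (A.3) and Lemma A.3(i), the site $y_k$ of the $k$th peak is within $o(2^{-l_k})$ of $x^*$. By Lemma A.3(iii),
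$$\text{every other pulse of large level } i \text{ is at distance}\gtrsim2^{-\eta i}\text{ from }x^*. \tag{A.5}$$
Thus $(r_k)$ and $(l_k)$ eventually coincide up to a shift of index. This gives $W$, with $W/w\in\lambda^{\mathbb Z}$.

*Absence of atoms.* By (A.4) and Markov's inequality, there is $C_2$ with the following property. From any peak of the chain, with conditional probability at least $1/2$, all later steps succeed and $|w\lambda^k-l_k|\leqslant C_2$.

Fix $w_0$. Given $l_k$, choose an integer $i$ with $|i-s(l_k)|\leqslant C_2+2$ and $|i-w_0\lambda^{k+1}|>C_2$. Each level wins with positive probability in the Poisson model. So, by Lemma A.4, for large $k$ the next step succeeds with $l_{k+1}=i$ with conditional probability at least $c$. It follows that
$$P(\Omega_N,\,w=w_0\mid\mathcal F_{\tau_k})\leqslant1-c/2$$
for all large $k$. By Lévy's zero–one law, this event is null. A countable union shows that $W$ has no atoms.

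*Shape.* Use the notation of Lemma A.3 for step $k$. For $2^{-l'}\leqslant t\leqslant2^{-l}$,
$$\Phi(t)=\max\big(2^{(2-\alpha)l}t^2,\,2^{-\alpha l'}\big)\approx2^{-\alpha s}\max(1,2^{\eta s}t)^2\geqslant t^{\alpha/\eta}. \tag{A.6}$$
For $t=|x-x^*|$ in this range, write
$$f(x^*)-f(x)=(\max f-M_j)+(M_j-f_j(x))-\sum_{i>j}g_i(x).$$
The first term is $\lesssim2^{-\alpha s}$, and the second is at most $CK(t+\rho_a)^2$. In the sum, the levels $i\leqslant a$ for which the bound in (A.5) exceeds $2t$ are negligible. By (A.1), the others contribute $\lesssim t^{\alpha/\eta}+2^{-\alpha a}$. This proves the upper bound in (2.2).

For $j\leqslant i<j'$, Lemma A.3(i) gives
$$\operatorname{diam}A_i\lesssim K^{-1/2}2^{-\alpha i/2}\lesssim2^{-\eta i}. \tag{A.7}$$
Also $\Phi(t)\leqslant\max(2^{(2-\alpha)l}t^2,2^{-\alpha l'})$ for every $t$. Hence $x\in A_i$ implies $\Phi(|x-x^*|)\lesssim2^{-\alpha i}$, for all large $i$. Apply this to the largest $i$ such that $f(x^*)-f(x)\leqslant L2^{-\alpha i}/2$. By (A.2) and (A.7), $i=O(|\log t|)$, and the lower bound follows.

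Finally, $\Phi(t)\leqslant t^\alpha$, with equality at $t=2^{-r_k}$, while $\Phi(t)\approx t^{\alpha/\eta}$ at $t=2^{-\eta s}$. Together with (A.6) and the continuity of $\Phi$, this identifies the limit points. □

**Proof of Theorem 3.1.** An error in some $\hat S_j$, $j\leqslant j_1$, requires $|\xi_{jk}|\geqslant2^{(\alpha+\nu)\sqrt{J_n}}/(2\sigma)$ for one of at most $2^{J_n+1}$ indices. These probabilities are summable in $n$. Hence, almost surely and for all values of $\alpha$ and $\eta$,
$$\hat f_n=f_{j_1}\quad\text{for all large }n. \tag{A.8}$$

Stop the chain at the first $k$ with $s(l_k)>J_n$, and use the notation of Lemma A.3 for the step from $(j,l)=(\tau_k,l_k)$. For $\epsilon>0$, let $\mathcal H_n$ be the event that this step is reached and that
$$j\leqslant(1-\epsilon)J_n,\qquad s\geqslant(1+\epsilon)J_n .$$
This event is determined before the step. Since $\log_\lambda W$ modulo 1 has no atoms, short arcs have uniformly small mass. So (A.4) shows that $\limsup_nP(\mathcal H_n^c)$ is arbitrarily small when $N$ is large and $\epsilon$ is small.

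On $\mathcal H_n\cap\Omega_N$, for large $n$, we have $j\leqslant j_1\leqslant a$. By (A.8) and Lemma A.3(i), $\hat x_n$ lies in $A_j$ and differs negligibly from $x_j$. Then (A.3) and Lemma A.3(iii), applied to this step and the previous one, give $s_n=s$. By parts (i) and (iv), $X_n=(z',Y')+o(1)$.

We next show that the data carry almost no information on the winner. Let $d^\circ$ be the data obtained by deleting the competitors from the signal and keeping the noise. Given $f$, the standardized means of $d$ and $d^\circ$ differ by a vector of squared norm at most
$$\sigma^{-2}\,2^{-2(\alpha+\nu)(a-J_n)}\times(\text{number of competitors}).$$
On $\mathcal H_n$, the expected number of competitors is at most a power of $\log n$, and $a-J_n\geqslant\epsilon J_n/2$. So the expected total variation distance between the two Gaussian laws tends to zero on $\mathcal H_n$.

Let $\phi$ be bounded and Lipschitz, and put $\bar\phi(\theta)=\mathrm E\phi(Z_\theta,Y_\theta)$. Uniformly over measurable $\chi$ with $|\chi|\leqslant1$,
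$$\mathrm E\big[1_{\mathcal H_n}\chi(d)\big(\phi(z',Y')-\bar\phi(s)\big)\big]=\mathrm E\big[1_{\mathcal H_n}\chi(d^\circ)\big(\phi(z',Y')-\bar\phi(s)\big)\big]+o(1).$$
Given $\mathcal G$, the sequence $d^\circ$ is independent of the competitors. The right-hand side therefore tends to zero by Lemma A.4. Letting $\epsilon\to0$ and $N\to\infty$, we obtain
$$\mathrm E\,\big|\mathrm E(\phi(X_n)\mid d)-\bar\phi(s_n)\big|\to0 .$$
The limit laws form a compact family, so the first assertion follows.

Since the densities $\pi_\theta$ are uniformly bounded, the approximation of the first coordinate is uniform over intervals. Among sets of given length, the centred interval has the largest $\pi_\theta$-mass. This proves (3.2). □

**Proof of Theorem 3.2.** On $\mathcal H_n\cap\Omega_N$, for large $n$, we have $\varepsilon_n=2^{-\eta w\lambda^{k+1}}$ and $s_n=s(l_k)$. Here $k$ is a stopping index, so (A.4) shows that $\log(2^{\eta s_n}\varepsilon_n)$ is bounded in probability. The first assertion follows from Theorem 3.1 and the boundedness of $\pi_\theta$.

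For (3.4), recall (A.8) and note that $j_1\sim J_n$ takes all large integer values. It suffices to show that $-i^{-1}\log_2|x_i-x^*|$ has lower limit $\eta$ and upper limit $\lambda\eta$. Let $i^+\leqslant(\lambda+o(1))i$ be the first record level above $i$. Lemma A.1 and (A.7) give
$$2^{-\eta i^+}\lesssim|x_i-x^*|\lesssim2^{-\eta i}.$$
So all limit points lie in $[\eta,\lambda\eta]$, and $\eta$ is attained along $i=r_k-1$. Along $i=\tau_k$ we have $|x_i-x^*|\leqslant\rho_a\lesssim2^{-\lambda\eta i}$, so $\lambda\eta$ is attained as well. □

**Proof of Proposition 3.3.** By Lemma A.2(b), $f(x^*)-f_j(x^*)$ is negligible. By Lemma A.1, so is $f(x_j)-M_j$. Now use $f_j(x^*)\leqslant M_j$, $f(x_j)\leqslant f(x^*)$ and (A.8). □

**Proof of Theorem 4.1.** With probability $1-O(n^{-2})$, we have $|d_{jk}-w_{jk}|\leqslant t_{nj}$ for all $j,k$. For large $n$, the estimate $\tilde f_n$ is then obtained by multiplying each pulse of $f$ by a factor in $[0,2]$. The factor vanishes above level $J_n$, and is $1+O(n^{-c})$ up to level $J^-=(1-\epsilon/2)J_n$. We work on this event and on $\mathcal H_n\cap\Omega_N$. Here $\lesssim$ hides powers of $\log n$.

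The condition $\alpha\leqslant\eta$ is equivalent to $\lambda\eta\leqslant2-\eta$. Lemma A.3(i) and (ii) therefore give $|x^*-y_m|\lesssim2^{-\eta l_{m+1}}$ for $1\leqslant m\leqslant k$. Since $\varphi'(0)=0$, the absolute slopes of the record pulses of index at most $m$ have sum
$$\lesssim2^{(2-\alpha)l_m}t+2^{(\eta-\alpha)l_{m+1}}\qquad\text{on }B(x^*,t). \tag{A.9}$$

Let $t=|x-x^*|\geqslant t_*:=2^{-\eta(s-\sqrt s)}$. We claim that the absolute increments of all pulses between $x^*$ and $x$ have sum $\lesssim\Phi(t)$. Only small $t$ needs attention, so take $m$ with $2^{-l_{m+1}}\leqslant t\leqslant2^{-l_m}$.

- Records of index above $m$ contribute $O(2^{-\alpha l_{m+1}})$.
- The other records contribute $t$ times (A.9). This is $\lesssim\Phi(t)$, because $2^{(\eta-\alpha)l_{m+1}}t$ is, up to $\approx$, the geometric mean of the two terms in (A.6).
- Splitting the remaining pulses according to whether the bound in (A.5) exceeds $2t$, we find that they contribute $\lesssim t+t^{\alpha/\eta}\leqslant2t^{\alpha/\eta}$.

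This proves the claim. The same bounds show that the levels above $J^-$ contribute $\lesssim\min(2^{-\alpha J^-},t^{\alpha/\eta})$. As $\Phi(t)\geqslant c\min(2^{-\alpha l},Kt^2)$, this minimum is at most $C(n^{-c}+2^{-2\beta\sqrt s})\Phi(t)$. Hence
$$|(\tilde f_n-f)(x)-(\tilde f_n-f)(x^*)|\lesssim\big(n^{-c}+2^{-2\beta\sqrt s}\big)\Phi(t).$$
The prefactor is smaller than any power of $1/\log n$. By (2.2) and the uniqueness of $x^*$, we get $\tilde f_n(x)<\tilde f_n(x^*)$. Thus $|\tilde x_n-x^*|<t_*$.

On $B(x^*,t_*)$ we have $f_j''\leqslant-cK$, because $\lambda\eta>1$. By (A.5), the levels in $(j,J_n]$ have negligible slope there, and the non-record pulses of lower levels have bounded total slope. So $\tilde f_n'(\tilde x_n)=0$ and (A.9) give
$$K|\tilde x_n-x_j|\lesssim n^{-c}K\big(|\tilde x_n-x^*|+2^{-\eta s}\big).$$
Since $|x^*-x_j|\lesssim2^{-\eta s}$, it follows that $\tilde x_n-x_j=o(2^{-\eta s})$. Finally, $\hat x_n-x_j$ is negligible. □

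**Proof of Lemma A.2.** Let $u_j=2^{\eta j}|V_j|$, and let $N_j$ be the number of active pulses of level $j$. Each component of $V_j$ has length at least $2^{-j}$, so $\#(V_j\cap G_i)\leqslant2^{i+1}|V_j|$ for $i\geqslant j$. Hence $\mathrm E(N_j\mid\mathcal F_{j-1})\leqslant2u_j$. Also $u_{j+1}\leqslant2u_j$.

Fix an integer $q$ with $(L+1)2^{-\alpha q}\leqslant\mu/8$. In Steps 1, 2 and 4, $j$ is large and $l=j-q$.

*Step 1: $\sup_j\mathrm Eu_j<\infty$.* Call $x\in A_j$ *clean* if $\operatorname{dist}(x,S_i)>2^{-\gamma i}$ for all $bj\leqslant i\leqslant j$. Let $U_j$ be the union of the balls $B(x,2^{-\gamma j}/4)$ over clean $x$. A point of $A_j$ that is not clean is within $2^{-\gamma bj}$ of an active pulse. Thus
$$|V_{j+1}|\leqslant4|U_j|+4\cdot2^{-\gamma bj}\sum_{i\leqslant j}N_i. \tag{A.10}$$

Within $2^{-\gamma j}/2$ of a clean point, the levels in $[bj,j]$ are negligible. There we have
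$$|f_j^{(m)}|+|f_{l-1}^{(m)}|\leqslant C2^{(m-\alpha)bj},\qquad m=1,2. \tag{A.11}$$
Since $(1-\alpha)b-\gamma<-\alpha$, every $y\in U_j$ satisfies
$$f_j(y)\geqslant M_j-(L+1)2^{-\alpha j}\geqslant M_j-\tfrac18\mu2^{-\alpha l},\qquad\operatorname{dist}(y,S_l)>R2^{-l}. \tag{A.12}$$

We bound $\mathrm E|U_j|$ by a switching argument, in the spirit of the Mecke formula. Choose $y^-$ uniformly in $S_l$ and $y^+$ uniformly in $G_l\setminus S_l$, and move the pulse from $y^-$ to $y^+$. Given the new configuration, $y^+$ is uniform among its occupied sites and $y^-$ among its empty ones. So the first maximizer of the new $f_j$ lies within $R2^{-l}$ of $\{y^-,y^+\}$ with probability at most
$$(2R+1)\Big(\frac1{p_l}+\frac1{2^l-p_l}\Big)\leqslant C2^{-\eta j}.$$

This event must occur if $y^+\in U_j$. Indeed, by (A.12) the new value at $y^+$ is then at least $M_j+\frac58\mu2^{-\alpha l}$, whereas outside the two balls the new function is at most $M_j+\frac14\mu2^{-\alpha l}$. The components of $U_j$ are much longer than $2^{-l}$, so $P(y^+\in U_j)\geqslant\mathrm E|U_j|/2$. Hence $\mathrm E|U_j|\leqslant C2^{-\eta j}$, and (A.10) gives
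$$\mathrm Eu_{j+1}\leqslant C+C2^{-(\gamma b-\eta)j}\sum_{i\leqslant j}\mathrm Eu_i .$$

Boundedness follows by induction. By Fatou's lemma, $\liminf u_j<\infty$ almost surely. By Markov's inequality and the Borel–Cantelli lemma, $\sum_{i\leqslant j}N_i\leqslant j^3$ for all large $j$.

*Step 2: a dichotomy.* Call $y\in G_l$ *favourable* if
$$f_{l-1}(y)\geqslant M_{l-1}-\tfrac14\mu2^{-\alpha l},\qquad|f_{l-1}^{(m)}|\leqslant\frac{2^{(m-\alpha)l}}{2l}\ \text{ on }B(y,R2^{-l}),\quad m=1,2.$$
Such sites lie in $A_{l-1}$. Let $v_l$ be $2^{(\eta-1)l}$ times their number. By Lemma A.1, $M_j\geqslant M_{l-1}$ up to a negligible error. So (A.11) and (A.12) show that, almost surely for large $l$, all sites of $U_j\cap G_l$ are favourable. Then (A.10) gives
$$u_{l+q+1}\leqslant Cv_l+2^{-cl}. \tag{A.13}$$

Let $\mathcal E_l\in\mathcal F_{l+q}$ be the event that $V_l$ contains exactly one pulse of levels $l,\dots,l+q$, and that this pulse has level $l$ and a favourable site $y$. On $\mathcal E_l$, the other pulses of these levels are negligible within $2^{-\gamma l}/2$ of $A_{l-1}$. Up to negligible errors,
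$$f_j(y)\geqslant M_{l-1}+\tfrac34\mu2^{-\alpha l},\qquad f_j\leqslant M_{l-1}+\tfrac18\mu2^{-\alpha l}\ \text{ on }A_{l-1}\setminus B(y,R2^{-l}).$$
Since $A_j\subset A_{l-1}$, it follows that $f_j$ has a peak of order $l$ at $y$.

Let $\bar u\geqslant1$ be an integer. If $u_l\leqslant\bar u$, then $V_l$ contains at most $C\bar u2^{(1-\eta)i}$ sites of each level $i\in[l,j]$. For large $l$, at most $p_i$ draws without replacement miss all of them with probability at least $e^{-C\bar u}$. Summing over the favourable sites gives
$$P(\mathcal E_l\mid\mathcal F_{l-1})\geqslant c(\bar u)\,v_l1_{u_l\leqslant\bar u}.$$

We use Lévy's form of the Borel–Cantelli lemma: almost surely, adapted events occur infinitely often if and only if their conditional probabilities have infinite sum (Williams 1991, Section 12.15). Apply it along each residue class modulo $q+1$. On the event that only finitely many $\mathcal E_l$ occur, it gives $\sum_lv_l1_{u_l\leqslant\bar u}<\infty$ for every $\bar u$.

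On that event, choose $\bar u>\liminf u_l$ and a sufficiently large $l$ with $u_l\leqslant\bar u$. By (A.13) and induction, the terms $u_{l+m(q+1)}$, $m\geqslant0$, stay below $\bar u$ and have finite sum. As $u_{i+1}\leqslant2u_i$, the whole series $\sum u_i$ converges. We have proved that, almost surely,

> either infinitely many $\mathcal E_l$ occur, or $\sum u_i<\infty$ and only finitely many pulses are active.

*Step 3: the second alternative.* If only finitely many pulses are active, then $|f_j''|\leqslant C$ on $A_j$, uniformly in $j$. Put $\Delta=M_j-f_j\geqslant0$. Moving from a point of $A_j$ in the direction in which $\Delta$ decreases, we remain in $A_j$ until $\Delta'$ vanishes. Hence $\Delta'^2\leqslant2C\Delta$ on $A_j$, and $\sqrt\Delta$ is uniformly Lipschitz on each component of $A_j$.

Since $\Delta(x^*)\leqslant L2^{-\alpha j}/2$, we obtain $B(x^*,c2^{-\alpha j/2})\subset A_j$. Thus $u_{j+1}\geqslant c2^{\beta j}$. For $\beta\geqslant0$ this contradicts $\sum u_i<\infty$, which proves (a).

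*Step 4: the case $\beta<0$.* It remains to exclude the first alternative. Suppose that $\mathcal E_l$ occurs. For a small fixed $\delta$, we have $f_j''\leqslant-\frac\kappa22^{(2-\alpha)l}$ on $I'=B(y,\delta2^{-l})$, and $M_j-f_j\geqslant c2^{-\alpha l}$ on $I\setminus I'$. Fix $q'$ with $(L+1)2^{-\alpha q'}<c$.

Outside an event of conditional probability $O(2^{(\eta-\gamma)l})$, no pulse of level in $(j,j+q']$ lies within $2^{-\gamma l}$ of $I$. Then $A_{j+q'}$ is a subinterval of $I'$. By induction, as long as no further active pulse appears, $A_i$ is an interval on which $f_i''\leqslant-\frac\kappa42^{(2-\alpha)l}$. Its length is therefore at most $C2^{-l-\alpha(i-l)/2}$, and
$$u_{i+1}\leqslant C2^{(\eta-1)l}2^{\beta(i-l)}+C2^{(\eta-\gamma)i}.$$

Summing over $i$, the probability that $\mathcal E_l$ occurs and is followed by an active pulse of level above $j+q'$ is $O(2^{(\eta-\gamma)l})$. This is summable in $l$. Each $\mathcal E_l$ involves an active pulse of level $l$, so only finitely many of these events occur. Steps 2 and 3 now give (b). □

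**Proof of Lemma A.3.** *Levels up to $a$.* Outside an event of probability $O(1/l)$,
$$\operatorname{dist}(x_j,S_i)\geqslant l^{-2}2^{-\eta i},\qquad j<i\leqslant a.$$
For these $i$, we have $\rho_{i-1}\leqslant C2^{-\eta i}2^{-\beta(s-i)}\leqslant Cl^{-3}2^{-\eta i}$. So $g_i$ is negligible on $B(x_j,\rho_{i-1})$.

By (A.3), $A_j\subset B(x_j,\rho_j)$ if $C_1$ is large. Suppose that $A_{i-1}\subset B(x_j,\rho_{i-1})$. Then $f_i-f_j$ is negligible on $A_i$ and at $x_j$. Thus $M_j-f_j\leqslant(L+1)2^{-\alpha i}$ on $A_i$, and (A.3) gives $A_i\subset B(x_j,\rho_i)$. In the same way, $M_j-f_j(x_i)$ is negligible. This proves (i), and also (iii) for $i\leqslant a$.

*The winner.* In the coordinate $z$, the window $H$ has radius of order $l^{3\alpha/(2\beta)}$. Since $\lambda\eta>1$, we have $\Gamma''=2+o(1)$ uniformly on $H$, and $\Gamma(0)=\Gamma'(0)=0$. The rescaled grids have exponentially small mesh. The mean number of competitors of level $i$ per unit length is asymptotic to $2^{\eta(i-s)}$.

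Let $1\leqslant m\leqslant m_1=\beta^{-1}\log_2l$. The mean number of competitors of level $i$ with positive score is at most $C2^{\beta(i-s)}$. Hence
$$P(\text{some competitor of level}\leqslant s-m\text{ has positive score})\leqslant C2^{-\beta m}. \tag{A.14}$$
At level $[s+m]$, the mean number of competitors with $\Gamma(z)\leqslant2^{-\alpha m}/2$ is at least $c2^{\beta m}$. A hypergeometric variable of mean $v$ vanishes with probability at most $e^{-v}$. Hence
$$P(\text{no score reaches }2^{-\alpha m}/2)\leqslant\exp(-c2^{\beta m}). \tag{A.15}$$
Outside these two events, every best competitor has level within $m+1/\alpha$ of $s$. We exclude both events for $m=m_1$, at a cost of $O(1/l)$. The best score is then at least $l^{-\alpha/\beta}/2$, and the bounds for $m\leqslant m_1$ give the stated expectation.

*Separation.* Only levels up to $s+m_1+2/\alpha$ can produce a score above $l^{-\alpha/\beta}/4$. Given one competitor, the positions at a given level whose score is within $l^{-Q}$ of its score form at most two intervals. Their total length is $O(l^{-Q/2})$, because $\Gamma''\geqslant1$. Also, two distinct sites are both occupied with probability at most the product of the individual probabilities.

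So the mean number of such near-ties among these levels is at most $Cl^{C-Q/2}$, with $C$ independent of $Q$. Choose $Q>\alpha/\beta$ so large that this is $O(1/l)$. This fixes $j'$. A similar count shows that, for large $Q'$ and with probability $1-O(1/l)$, the coordinates of all competitors are at least $l^{-Q'}$ apart.

Let success be the event that none of the exceptions above occurs. On it, $Y'$ exceeds zero and all other scores by at least $l^{-Q}$.

*The new peak.* A positive score implies $M_j-f_j(y')\leqslant\mu2^{-\alpha a}$, so $y'\in B(x_j,\rho_a/2)$ for large $C_1$. On $B(x_j,\rho_a)\supset A_{j'}$, the difference $f_{j'}-f_j$ is the sum of the competitors, up to a negligible error. A point $x$ of this ball is within $2^{-\gamma s}$ of at most one competitor. If that competitor has score $Y$, then
$$f_{j'}(x)\leqslant M_j+\mu2^{-\alpha s}\big(Y+O(2^{-cl})\big),$$
with equality at its site. If there is no such competitor, the bound holds with $Y=0$.

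As $2^{-\alpha j'}\leqslant l^{-Q-1}2^{-\alpha s}$, it follows that $A_{j'}\subset B(y',2^{-\gamma s})$. On this last ball,
$$f_{j'}(x)=f_j(x)+2^{-\alpha l'}\varphi(2^{l'}(x-y'))+\text{negligible},\qquad|f_j'|\lesssim2^{(\eta-\alpha)s},\qquad|f_j''|\leqslant CK .$$
The oscillation of $f_j$ there is $o(2^{-\alpha l'})$, and so is $2^{-\alpha j'}$. Hence $A_{j'}\subset B(y',R2^{-l'})$.

The function $e$ in the definition of a peak satisfies $|e'|+|e''|\lesssim2^{(\eta-1)l'}$, and $j'-l'=O(\log l)$. With (A.3), this proves (ii). The remaining cases of (iii) follow from the separation of the competitors and the choice of $H$. Finally, (iv) follows from (A.2), since $2^{-l'}=o(2^{-\eta s})$ and $\|f-f_{j'}\|_\infty=o(2^{-\alpha s})$. □

**Proof of Lemma A.4.** It suffices to consider a sequence of peaks along which $l\to\infty$ and $s$ converges modulo 1. Given $\mathcal G$, the competitors of the different levels are independent uniform subsets of $G_i\cap H$ with known cardinalities.

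For bounded $i-s$, the cardinality is hypergeometric with mean tending to infinity, so its ratio to the mean tends to 1 in probability. The rescaled window increases to $\mathbb R$ and the mesh tends to zero. Any finite set of these levels therefore converges, conditionally on $\mathcal G$ and in probability, to the corresponding independent Poisson processes. Also $\Gamma(z)\to z^2$ locally uniformly.

By (A.14) and (A.15), outside an event of probability $O(2^{-\beta m})$, the best competitors have positive score and level within $m+1/\alpha$ of $s$. Their coordinates then lie in a bounded set depending only on $m$. The best point of the limit is almost surely unique. The continuous mapping theorem, followed by $m\to\infty$, completes the proof. □

## References

Arias-Castro, E., Qiao, W. and Zheng, L. (2022) Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Statist.*, **16**. arXiv:2104.07870.

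Aubry, J.-M. and Jaffard, S. (2002) Random wavelet series. *Comm. Math. Phys.*, **227**, 483–514.

Chernoff, H. (1964) Estimation of the mode. *Ann. Inst. Statist. Math.*, **16**, 31–41.

Daubechies, I. (1992) *Ten Lectures on Wavelets*. Philadelphia: SIAM.

Donoho, D. and Johnstone, I. (1994) Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, **81**, 425–455.

Esser, C., Lambert, T. and Vedel, B. (2025) The *p*-spectrum of random wavelet series. arXiv:2510.00622.

Esser, C. and Vedel, B. (2022) Lacunary wavelet series on Cantor sets. arXiv:2207.03733.

Gamboa, F. and Loubes, J.-M. (2005) Wavelet estimation of a multifractal function. *Bernoulli*, **11**, 221–246.

Gamboa, F. and Loubes, J.-M. (2007) Estimation of parameters of a multifractal process. *Test*, **16**, 383–407.

Gloter, A. and Hoffmann, M. (2010) Nonparametric reconstruction of a multifractal function from noisy data. *Probab. Theory Related Fields*, **146**, 155–187.

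Jaffard, S. (2000) On lacunary wavelet series. *Ann. Appl. Probab.*, **10**, 313–329.

Last, G. and Penrose, M. (2017) *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

Loubes, J.-M. and Paindaveine, D. (2011) Local asymptotic normality property for lacunar wavelet series multifractal model. *ESAIM Probab. Stat.*, **15**, 69–82.

Molchanov, S.A., Surgailis, D. and Woyczynski, W.A. (1995) Hyperbolic asymptotics in Burgers' turbulence and extremal processes. *Comm. Math. Phys.*, **168**, 209–226.

Müller, H.-G. (1989) Adaptive nonparametric peak estimation. *Ann. Statist.*, **17**, 1053–1069.

Shoung, J.-M. and Zhang, C.-H. (2001) Least squares estimators of the mode of a unimodal regression function. *Ann. Statist.*, **29**, 648–665.

Williams, D. (1991) *Probability with Martingales*. Cambridge: Cambridge University Press.

Yoo, W.W. and Ghosal, S. (2019) Bayesian mode and maximum estimation and accelerated rates of contraction. *Bernoulli*, **25**. arXiv:1608.03913.
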